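\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Splitting a Unital Quantum Channel into Expanders\\ and a Noiseless Register}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\Phi$ be a unital quantum channel on $n\times n$ matrices, and let $\lambda_k$ be the $k$-th smallest eigenvalue of its symmetrized Laplacian. If $\lambda_{k+1}>0$, the conserved observables form an algebra of dimension at most $k$, and Wedderburn's theorem puts them and the noise on different tensor factors. Oveis Gharan and Trevisan gave a robust form of this statement for graphs. We give one for unital channels. It assumes no gap between $\lambda_k$ and $\lambda_{k+1}$, does not depend on $n$, and loses only logarithmic factors in $k$. Errors are measured in the normalized Hilbert--Schmidt norm.

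We show that after adjoining a register with $k+1$ levels there is an isometric embedding with two properties. Up to squared error $\eps\lambda_{k+1}$, the noise does not touch the register. Up to squared error $O(\eps)$, every observable of norm at most one and energy $O(\eps^2\lambda_{k+1}/\log(2k/\eps))$ acts on the register alone. The logarithm is necessary. We also show, without a register but discarding an $\eps$ fraction of the dimensions, that the noise is close to a direct sum of well separated induced quantum expanders whose multiplicities satisfy $\sum m_c^2\le k$.

The method also gives a sharp theorem on almost commuting matrices. Two families of Hermitian $n\times n$ matrices with total commutator $\delta$ can be embedded, with error $O(\sqrt\delta\,\log^{1/4}n)$, in a larger space where they act on different tensor factors.
\end{abstract}

\section{Introduction}
A noisy system forgets most things quickly and a few things slowly. For a random walk on a graph, describing the slow part is the problem of clustering. For an open quantum system it is the problem of metastability.

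Let $0=\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of the normalized Laplacian of a graph. The condition $\lambda_{k+1}>0$ says that the graph has at most $k$ components. Oveis Gharan and Trevisan made this quantitative.

\begin{theorem}[Oveis Gharan and Trevisan \cite{OT14}]\label{thm:OT}
If a graph has $\lambda_{k+1}>0$, then for some $\ell\le k$ its vertices can be partitioned into $\ell$ sets, each of which has conductance $O(\ell^3)\sqrt{\lambda_\ell}$ and induces a subgraph of conductance $\Omega(\lambda_{k+1}/k^2)$.
\end{theorem}

This theorem needs no gap between $\lambda_k$ and $\lambda_{k+1}$. We ask what can be said about a quantum channel under the same hypothesis.

Let $M_n$ be the algebra of complex $n\times n$ matrices. Put $\tau=\frac1n\Tr$, $\langle X,Y\rangle=\tau(X^*Y)$ and $\|X\|_2^2=\langle X,X\rangle$. A unital channel is a map $\Phi(X)=\sum_iE_iXE_i^*$ with $\sum E_iE_i^*=\sum E_i^*E_i=I$. Let $A=(A_a)$ list the real and imaginary parts of the $E_i$. These matrices are Hermitian, and $\sum A_a^2=I$. We call them the \emph{noise}. The \emph{Laplacian} $\cL=\mathrm{id}-\frac12(\Phi+\Phi^*)$ and the \emph{energy} $\cE(X)=\langle X,\cL X\rangle$ are
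\begin{equation}\label{eq:lap}
\cL(X)=\frac12\sum_a[A_a,[A_a,X]],\qquad \cE(X)=\frac12\sum_a\|[A_a,X]\|_2^2 .
\end{equation}
From now on $0=\lambda_1\le\dots\le\lambda_{n^2}$ are the eigenvalues of $\cL$. An observable of small energy is slow, since $\|X-e^{-t\cL}X\|_2^2\le t\,\cE(X)$. Regular graphs are a special case. If $(p_{uv})$ is the transition matrix, the channel $X\mapsto\sum p_{uv}X_{vv}|u\rangle\langle u|$ has the Laplacian eigenvalues of the graph, together with copies of $1$.

The kernel of $\cL$ is the commutant of $A$. By Wedderburn's theorem,
\begin{equation}\label{eq:wed}
\C^n\cong\bigoplus_cK_c\otimes\C^{m_c},\qquad A_a=\bigoplus_cZ^c_a\otimes I,\qquad \ker\cL=\bigoplus_cI\otimes M_{m_c},
\end{equation}
where the families $Z^c$ are irreducible and pairwise inequivalent. So $\lambda_{k+1}>0$ if and only if $\sum m_c^2\le k$. The spaces $K_c$ play the role of connected components. The factors $\C^{m_c}$ are the noiseless subsystems of quantum error correction \cite{KLV00}.

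A robust form of \eqref{eq:wed} should treat slow observables as \eqref{eq:wed} treats conserved ones. The graph methods do not achieve this. There are no vertices to cluster, and the proof of Theorem~\ref{thm:OT} intersects sets, which has no counterpart for noncommuting projections. Also, without a gap the slow observables need not be close to an algebra, because energy grows under multiplication. We use the following notion.

\begin{definition}
A \emph{register} of dimension $m$ is an isometry $V:\C^n\to\C^n\otimes\C^m$ together with a unital completely positive map $X\mapsto\widehat X$ from $M_n$ to $M_m$. Its \emph{leakage}, and its \emph{error} on an observable $X$, are
\[
\sum_a\|VA_a-(A_a\otimes I)V\|_2^2\qquad\text{and}\qquad\|VX-(I\otimes\widehat X)V\|_2^2 .
\]
Here $\|Y\|_2^2=\tau(Y^*Y)$ for any linear map $Y$ defined on $\C^n$.
\end{definition}

Small leakage says that the noise acts on the first factor only. Small error says that $X$ acts on the second factor only. In a graph, the second factor would hold the name of the cluster.

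\subsection{Related Works}
Lee, Oveis Gharan and Trevisan \cite{LOT14} proved that every graph has $k$ disjoint sets of conductance $O(k^2)\sqrt{\lambda_k}$. Li \cite{Li26} recently obtained the optimal bound $O(\sqrt{\lambda_k\log k})$. Hastings \cite{Has07} proved Cheeger's inequality for unital channels; see also \cite{LQWWZ}. Example~\ref{ex:free} shows that Li's bound fails for channels, so our logarithmic bounds cannot be reached by way of such an inequality.

Macieszczak, Gu\c{t}\u{a}, Lesanovsky and Garrahan \cite{MGLG16} argued that metastable states have approximately the form \eqref{eq:wed} when the low eigenvalues are well separated from the rest. Kitaev \cite{Kit24} showed that an almost idempotent channel approximately factors through a finite-dimensional algebra. Li, Lin and Ragone \cite{LLR26} built reduced dynamics for almost idempotent channels of bounded slow rank. These works allow non-unital channels and use stronger norms than ours. They all assume a separation of time scales, which we do not.

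Our problem is also one about almost commuting matrices. Ioana \cite{Ioa21} proved that two almost commuting tuples of unitaries need not be near commuting tuples in $\|\cdot\|_2$, uniformly in the dimension, even if the dimension may grow by a factor $1+o(1)$. Xu, Renou and Klep \cite{XRK25} approximate almost commuting observables by observables on different tensor factors. They work in operator norm, and their loss is polynomial in $n$. We use the weaker norm $\|\cdot\|_2$ and enlarge the space, and our loss is logarithmic.

\subsection{Our Contributions}
Throughout, $1\le k<n^2$ and $0<\eps<1$, and $C$ is an absolute constant.

\paragraph{A Noiseless Register}
Our main theorem says that $k+1$ levels hold all bounded slow observables at once.

\begin{theorem}[Register Theorem]\label{thm:register}
Every unital channel with $\lambda_{k+1}>0$ has a register of dimension $k+1$ such that
\begin{enumerate}
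\item[i)] its leakage is at most $\eps\lambda_{k+1}$;
\item[ii)] its error on every Hermitian $X$ with operator norm $\|X\|\le1$ is at most
\[
\eps+\frac{C\log(2k/\eps)}{\eps\,\lambda_{k+1}}\,\cE(X);
\]
\item[iii)] $\|(Y\otimes I)V\|_2^2\le2\|Y\|_2^2$ for every $Y\in M_n$.
\end{enumerate}
\end{theorem}

The proof does not use $\sum A_a^2=I$, so the theorem holds for every generator of the form \eqref{eq:lap}. The coefficient in (ii) is optimal up to a constant factor when $k\ge1/\eps$ (Example~\ref{ex:register}).

One consequence is that the long-time evolution can be sent through $\lceil\log_2(k+1)\rceil$ qubits. Truncating the spectrum gives an approximation of low rank, but that approximation need not be a quantum operation.

\begin{corollary}
Suppose a unital channel has $\lambda_{k+1}>0$, and let $T=C\log(2k/\eps)/(\eps^2\lambda_{k+1})$. There are unital completely positive maps $\mathcal C:M_n\to M_{k+1}$ and $\mathcal D:M_{k+1}\to M_n$ such that $\|e^{-T\cL}X-\mathcal D(\mathcal C(X))\|_2^2\le2\eps$ for every Hermitian $X$ with $\|X\|\le1$.
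\end{corollary}
\begin{proof}
The matrix $X'=e^{-T\cL}X$ is a Hermitian contraction with $\cE(X')\le1/T$. Put $\mathcal C(X)=\widehat{X'}$ and $\mathcal D(Y)=V^*(I\otimes Y)V$, and apply Theorem~\ref{thm:register}(ii).
\end{proof}

\paragraph{Partitioning into Quantum Expanders}
The second theorem describes the noise, and it uses no register. For a subspace $K$ with projection $P_K$, the \emph{induced} family is $A|_K=(P_KA_aP_K)_a$, acting on $K$. We write $\|\cdot\|_F$ for the unnormalized Hilbert--Schmidt norm.

\begin{theorem}[Partitioning Theorem]\label{thm:partition}
Suppose a unital channel has $\lambda_{k+1}>0$. There are mutually orthogonal subspaces $K_1,\dots,K_r$ of $\C^n$, integers $m_c\ge1$, and an isometry $U:\bigoplus_cK_c\otimes\C^{m_c}\to\C^n$ with the following properties. Put $Z=\bigoplus_cA|_{K_c}\otimes I$ and $\cN=\bigoplus_cI\otimes M_{m_c}$.
\begin{enumerate}
\item[i)] The range of $U$ has dimension at least $(1-\eps)n$, and $\sum m_c^2\le k$.
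\item[ii)] For every $Y\in\cN$, $\ \sum_a\|(A_aU-UZ_a)Y\|_F^2\le\frac14\eps\lambda_{k+1}\|Y\|_F^2$.
\item[iii)] For every $Y$ orthogonal to $\cN$, $\ \frac12\sum_a\|[Z_a,Y]\|_F^2\ge\gamma\|Y\|_F^2$, where
\[
\gamma=\Omega\big(\eps^8\lambda_{k+1}^3/\log^4(2k/\eps)\big).
\]
\end{enumerate}
\end{theorem}

Parts (ii) and (iii) correspond to small outside and large inside conductance. Part (iii) says that each $K_c$ induces a quantum expander, and also that different ones are far from equivalent. Together the two theorems give a robust form of all of \eqref{eq:wed}.

\begin{corollary}
In the setting of Theorem~\ref{thm:partition}, let $K_0$ be the orthogonal complement of the range of $U$, so that $\dim K_0\le\eps n$, and let $m_0=1$. There is an isometry $W:\C^n\to\bigoplus_{c=0}^rK_c\otimes\C^{m_c}\otimes\C^{k+1}$ such that
\[
\sum_a\Big\|WA_a-\Big(\bigoplus_cA_a|_{K_c}\otimes I\otimes I\Big)W\Big\|_2^2\le4\eps\lambda_{k+1},
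\]
and every Hermitian contraction $X$ acts as $\widehat X$ on the last factor, with the error in Theorem~\ref{thm:register}(ii).
\end{corollary}
\begin{proof}
Put $Q=P_{K_0}$, $e_a=A_aU-UZ_a$ and $A'_a=UZ_aU^*+QA_aQ$. Then $A_a-A'_a=e_aU^*+Ue_a^*Q$. Taking $Y=I$ in Theorem~\ref{thm:partition}(ii) gives $\sum\|A_a-A_a'\|_2^2\le\eps\lambda_{k+1}/2$. By Theorem~\ref{thm:register}(i) and (iii), $\sum\|VA_a-(A'_a\otimes I)V\|_2^2\le4\eps\lambda_{k+1}$. Now identify the first factor with $K_0\oplus\bigoplus_{c\ge1}K_c\otimes\C^{m_c}$ through $U$.
\end{proof}

\paragraph{Main Technical Result}
The proof of Theorem~\ref{thm:register} rests on a construction that separates almost commuting matrices. Its simplest consequence makes no assumption on the spectrum or on the number of matrices.

\begin{theorem}[Almost Commuting Families]\label{thm:commuting}
Let $A^1,\dots,A^r$ be finite families of Hermitian $n\times n$ matrices. Put
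\[
\delta_{ij}^2=\sum_{a,b}\|[A^i_a,A^j_b]\|_2^2,\qquad\delta=\max_j\sum_{i\ne j}\delta_{ij}.
\]
There are a finite-dimensional space $J$ and an isometry $V:\C^n\to(\C^n)^{\otimes r}\otimes J$ such that, for every $j$,
\[
\sum_a\|VA^j_a-(A_a^j)^{(j)}V\|_2^2\le4\,\delta\sqrt{\log n},
\]
where $X^{(j)}$ denotes $X$ acting on the $j$-th factor.
\end{theorem}

For two families this is a robust form of Tsirelson's theorem on commuting measurements, for the maximally mixed state. On $q$ qubits, commutators of size $o(1/\sqrt q)$ already force a tensor product model.

\subsection{Tightness}
The first two examples use the following observation.

\begin{fact}\label{fact:anti}
Let $P,Q\in M_n$ be anticommuting Hermitian unitaries. Let $V$ be an isometry and let $P',Q'$ be commuting Hermitian operators on its target. Then $E=P'V-VP$ and $F=Q'V-VQ$ satisfy $\max\{\|E\|_2^2,\|F\|_2^2\}\ge0.16$.
\end{fact}
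\begin{proof}
The matrix $V^*P'Q'V=PQ+PV^*F+E^*VQ+E^*F$ is Hermitian, and $PQ$ is an anti-Hermitian unitary. Taking anti-Hermitian parts and normalized trace norms gives $1\le\|E\|_2+\|F\|_2+\|E\|_2\|F\|_2$. This fails if both norms are below $0.4$.
\end{proof}

\begin{example}
Theorem~\ref{thm:commuting} is tight. Let $n=2^q$, and let both families consist of the $3q$ single-qubit Pauli matrices, multiplied by $s/\sqrt{3q}$. Then $\delta^2=8s^4/(3q)$, so $\delta\sqrt{\log n}=\Theta(s^2)$. Match each Pauli matrix in the first family with an anticommuting one in the second. By Fact~\ref{fact:anti}, in any commuting model the two squared errors add up to at least $0.16s^2$.
\end{example}

\begin{example}\label{ex:register}
Theorem~\ref{thm:register} is tight, even for registers of arbitrary dimension. Let $\eps\le1/50$ and $p=20\eps$. The system consists of $q$ qubits and a second subsystem of any dimension at least two. With probability $p$ the channel applies a random single-qubit Pauli matrix. Otherwise it completely depolarizes the second subsystem. For $k=4^q$ we have $\lambda_{k+1}=1-p$, and each single-qubit Pauli matrix has energy $4p/(3q)$.

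If the leakage is at most $\eps$, then some single-qubit Pauli matrix $P$ has $\|VP-(P\otimes I)V\|_2^2\le\eps/p<0.16$. By Fact~\ref{fact:anti}, the register has error at least $0.16$ on a single-qubit Pauli matrix that anticommutes with $P$. So the coefficient of $\cE(X)$ in (ii) must be $\Omega(q/p)=\Omega(\log k/(\eps\lambda_{k+1}))$.
\end{example}

The \emph{conductance} of a subspace $K$ is $\phi(K)=\partial(K)/\dim K$, where $\partial(K)=\sum_a\|(I-P_K)A_aP_K\|_F^2$. It equals $\cE(P_K)/\|P_K\|_2^2$. The last example shows that a higher-order Cheeger inequality for channels has to lose a power of $k$.

\begin{example}\label{ex:free}
For large $k$ there is a unital channel with $\lambda_k=O(k^{-1/3})$ in which every nonzero subspace of dimension at most $n/k$ has conductance at least $1/3$. Among any $k$ orthogonal subspaces, one has dimension at most $n/k$.

Let $R=\lfloor(k/16)^{1/3}\rfloor-1$. Choose a finite quotient $G$ of the free group $F_k$ whose Cayley graph has girth greater than $4R$. As in \cite{AGS12}, send a word to the pair $(f,g)$, where $g\in G$ is its endpoint and $f$ is the set of edges that it crosses an odd number of times. These pairs form a finite group $\Gamma$. The function $\psi(f,g)=|f|$ induces a Hamming metric on $\Gamma$, so $e^{-\psi/R}$ is positive definite. If $|f|\le R$ then $f$ is a simple path, so $(f,g)$ comes from a reduced word of length $|f|$.

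Let $n=|\Gamma|$. Let $\Phi$ be the orthogonal projection of $M_n$ onto the group algebra, followed by multiplication of the coefficients by $e^{-\psi/R}$. This is a self-adjoint unital channel, and the generators show that $\lambda_k\le1/R$. Let $P$ be a projection with $\tau(P)\le1/k$, and let $x$ be its component on the group elements with $\psi\le R$. By the girth condition, $\|x^*x\|_2$ can be computed in $F_k$. Haagerup's inequality \cite{Haa79} says that an element of $\C F_k$ supported on words of length $j$ has operator norm at most $j+1$ times its $2$-norm. Hence $\|x\|_4^2=\|x^*x\|_2\le(R+1)^{3/2}\|x\|_2^2$. H\"older's inequality gives $\|x\|_2^2=\tau(Px)\le\tau(P)^{3/4}\|x\|_4$, so $\|x\|_2^2\le(R+1)^{3/2}\tau(P)^{3/2}\le\tau(P)/4$. Therefore $\langle P,\Phi(P)\rangle\le(1/4+1/e)\tau(P)$.
\end{example}

\subsection{Notations}
A \emph{family} is a finite list of Hermitian matrices. For a family $B$ we define $\cL_B$ and $\cE_B$ by \eqref{eq:lap}, and $\lambda_j(B)$ is the $j$-th eigenvalue of $\cL_B$. On a one-dimensional space we set $\lambda_2=\infty$. For any two families,
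\begin{equation}\label{eq:sym}
\sum_b\cE_A(B_b)=\sum_a\cE_B(A_a)=\frac12\sum_{a,b}\|[A_a,B_b]\|_2^2 .
\end{equation}
We write $\cH$ for $M_n$ regarded as a Hilbert space with the inner product $\langle\cdot,\cdot\rangle$. The operators $L_X$ and $R_X$ on $\cH$ are left and right multiplication by $X$. Their adjoints are $L_{X^*}$ and $R_{X^*}$. We put $|Y|=(Y^*Y)^{1/2}$. Logarithms are natural unless a base is shown.

\subsection{Overview of the Proof}
Suppose the slow observables $B_b$ generated a finite group that commuted with the noise. We could then apply a uniformly random group element in superposition and keep its name in the register. Multiplying the input by $B_b$ would only permute the names. This is the isometry used by Gowers and Hatami \cite{GH17} for approximate representations of finite groups, and by De Chiffre, Ozawa and Thom \cite{DOT19} for amenable groups.

In general there is no such group, and long products of the $B_b$ are not slow. We replace the uniform distribution by the Choi matrix $\sigma_t$ of the heat flow $e^{-t\cL_B}$. The leakage grows at most linearly in $t$. The error on $B$ is bounded by the rate at which $\sigma_t$ gains entropy. Since the entropy is at most $2\log n$, this rate is small at some time. The idea that slow entropy growth gives near invariance comes from random walks on groups \cite{KV83,BDKY15}. This proves Theorem~\ref{thm:commuting}.

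Theorem~\ref{thm:register} needs two more steps. First, small leakage forces most of $\sigma_t$ to lie on the first $k$ eigenvectors of $\cL$. This allows us to use a truncated entropy of size $O(\log(2k/\eps))$, and to cut the register down to $k+1$ levels. Second, the error is convex in the Choi matrix. So the minimax theorem gives a single register that serves all slow observables.

For Theorem~\ref{thm:partition} we cut recursively, as in \cite{KVV04}. Nearly equivalent pieces must then be identified with each other, a step that graphs do not need. We group them by ball growing \cite{LR99}.

\subsection{Background}
We use three known results.

\begin{theorem}[Wigner and Yanase \cite{WY63}; see also \cite{Lie73}]\label{thm:WY}
For Hermitian $L$, the function $\sigma\mapsto\|[L,\sigma^{1/2}]\|_F^2$ is convex on positive semidefinite matrices.
\end{theorem}

\begin{lemma}[cf.\ Araki and Yamagami \cite{AY81}]\label{lem:abs}
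Let $Z$ and $Z'$ be Hermitian operators on $K$ and $K'$, and let $X:K'\to K$. Then
$\|[Z',|X|]\|_F^2+\|[Z,|X^*|]\|_F^2\le2\|ZX-XZ'\|_F^2$.
\end{lemma}
\begin{proof}
For Hermitian $H$ and $Y$ we have $\|[H,|Y|]\|_F\le\|[H,Y]\|_F$, as one sees in an eigenbasis of $Y$. Apply this to $H=Z\oplus Z'$ and $Y=\left(\begin{smallmatrix}0&X\\X^*&0\end{smallmatrix}\right)$.
\end{proof}

\begin{lemma}[Cheeger's inequality for channels, Hastings \cite{Has07}]\label{lem:cheeger}
Let $Z$ be a family on a space $K$ of dimension at least two, with $\sum Z_a^2\preceq I$. There is a projection $S$ with $1\le\rank S\le\frac12\dim K$ and $\sum_a\|(I-S)Z_aS\|_F^2\le\sqrt{2\lambda_2(Z)}\,\rank S$.
\end{lemma}
\begin{proof}
Take a traceless Hermitian eigenvector $X$ for $\lambda_2(Z)$, and work in an eigenbasis of $X$. Form the graph with weights $w_{ij}=\sum_a|(Z_a)_{ij}|^2$, and add loops to make every degree one. The diagonal of $X$ shows that the second eigenvalue of this graph is at most $\lambda_2(Z)$. Now apply Cheeger's inequality for graphs.
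\end{proof}

\section{Proof of the Register Theorem}
To each operator $\sigma$ on $\cH$ we associate a map $\Psi_\sigma$ on $M_n$. We send $|f\rangle\langle g|$ to the map $X\mapsto fXg^*$ and extend linearly. This is the Choi correspondence. It is a bijection, and $\Psi_\sigma$ is completely positive if and only if $\sigma\succeq0$.

Let $\cS$ be the compact convex set of those $\sigma$ for which $\Psi_\sigma$ is a unital channel. If $\sigma\in\cS$ has eigenvalues $p_s$ and orthonormal eigenvectors $f_s$, then
\begin{equation}\label{eq:bistoch}
\sum_sp_sf_sf_s^*=\sum_sp_sf_s^*f_s=I,\qquad\sum_sp_s=1 .
\end{equation}
Define $V_\sigma:\C^n\to\C^n\otimes\cH$ by
\[
V_\sigma v=\sum_s\sqrt{p_s}\;f_s^*v\otimes f_s .
\]
The first lemma expresses leakage and error in terms of $\sigma$.

\begin{lemma}\label{lem:dict}
Let $\sigma\in\cS$. Then $V=V_\sigma$ is an isometry with the following properties.
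\begin{enumerate}
\item $\|(Y\otimes I)V\|_2=\|Y\|_2$ for every linear map $Y$ defined on $\C^n$.
\item $\|(I\otimes Q)V\|_2^2=\Tr(Q\sigma)$ for every projection $Q$ on $\cH$.
\item $\|VX-(I\otimes L_X)V\|_2=\|[L_X,\sigma^{1/2}]\|_F$ for every $X\in M_n$.
\item For every family $A$,
\[
\sum_a\|VA_a-(A_a\otimes I)V\|_2^2=2\Tr(\sigma\cL_A)=2\sum_a\langle A_a,A_a-\Psi_\sigma(A_a)\rangle .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We have $V^*V=\sum p_sf_sf_s^*=I$ and $\|(Y\otimes I)V\|_2^2=\sum p_s\tau(Y^*Yf_s^*f_s)=\|Y\|_2^2$.

For an operator $N$ on $\cH$ define $V[N]v=\sum_sf_s^*v\otimes Nf_s$, so that $V=V[\sigma^{1/2}]$. Since $\tau(f_sf_{s'}^*)$ is $1$ for $s=s'$ and $0$ otherwise, $\|V[N]\|_2=\|N\|_F$. For any operator $M$ on $\cH$, expanding in the basis $f_s$ gives
\[
\sum_s(Mf_s)^*v\otimes Nf_s=V[NM^*]v .
\]
Taking $M=L_{X^*}$ and $M=R_{X^*}$, we obtain
\[
V[N]X=V[NL_X],\qquad(X\otimes I)V[N]=V[NR_X].
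\]
Also $(I\otimes M)V[N]=V[MN]$. Properties 2 and 3 follow. For Hermitian $A_a$ we get
\[
\|VA_a-(A_a\otimes I)V\|_2^2=\|\sigma^{1/2}(L_{A_a}-R_{A_a})\|_F^2=\sum_sp_s\|[A_a,f_s]\|_2^2 .
\]
Summing over $a$ gives $2\sum_sp_s\cE_A(f_s)=2\Tr(\sigma\cL_A)$. On the other hand, by \eqref{eq:bistoch}, the last displayed expression equals $2\|A_a\|_2^2-2\sum_sp_s\tau(A_af_sA_af_s^*)$. This proves property 4.
\end{proof}

The next lemma finds a Choi matrix that is almost invariant under a given family $B$.

\begin{lemma}\label{lem:heat}
Let $B$ be a family and let $T>0$, $\theta\ge0$. There is $\sigma\in\cS$ such that
\begin{equation}\label{eq:leak}
\Tr(\sigma\cL_A)\le T\sum_b\cE_A(B_b)\qquad\text{for every family }A,
\end{equation}
and
\begin{equation}\label{eq:inv}
\sum_b\|[L_{B_b},(\sigma+\theta I)^{1/2}]\|_F^2\le
\begin{cases}\log(1+1/\theta)/(2T)&\text{if }\theta>0,\\ (\log n)/T&\text{if }\theta=0.\end{cases}
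\end{equation}
\end{lemma}
\begin{proof}
The generator $-\cL_B$ is self-adjoint and has Lindblad form, so $e^{-t\cL_B}$ is a unital channel. Let $\sigma_t\in\cS$ be its Choi matrix. Since $1-e^{-x}\le x$, Lemma~\ref{lem:dict} and \eqref{eq:sym} give
\[
\Tr(\sigma_t\cL_A)=\sum_a\langle A_a,A_a-e^{-t\cL_B}A_a\rangle\le t\sum_a\cE_B(A_a)=t\sum_b\cE_A(B_b).
\]
So \eqref{eq:leak} holds for every $t\in[0,T]$. We now choose $t$.

The operator $L_Y\sigma L_{Y'}$ corresponds to the map $X\mapsto Y\Psi_\sigma(X)Y'$. Writing $L_b=L_{B_b}$, we therefore have
\[
\frac{d\sigma_t}{dt}=-\frac12\sum_b[L_b,[L_b,\sigma_t]] .
\]
Suppose $\theta>0$, and define the truncated entropy
\[
H_\theta(t)=\Tr h_\theta(\sigma_t),\qquad h_\theta(x)=\int_0^x\log\frac{1+\theta}{y+\theta}\,dy .
\]
On $[0,1]$ we have $0\le h_\theta(x)\le x\log(1+1/\theta)$. Hence $0\le H_\theta(t)\le\log(1+1/\theta)$. In an eigenbasis of $\sigma_t$,
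\begin{align*}
H_\theta'(t)&=\frac12\sum_b\sum_{s,s'}|(L_b)_{ss'}|^2\,(p_s-p_{s'})\big(\log(p_s+\theta)-\log(p_{s'}+\theta)\big)\\
&\ge2\sum_b\|[L_b,(\sigma_t+\theta I)^{1/2}]\|_F^2 ,
\end{align*}
where we used $(x-y)(\log x-\log y)\ge4(\sqrt x-\sqrt y)^2$. By the mean value theorem there is $t_\theta\in[0,T]$ with
\begin{equation}\label{eq:mvt}
\sum_b\|[L_b,(\sigma_{t_\theta}+\theta I)^{1/2}]\|_F^2\le\frac{H_\theta(T)-H_\theta(0)}{2T}.
\end{equation}
This proves the case $\theta>0$.

As $\theta\to0$, the function $h_\theta(x)$ tends to $x-x\log x$. Since $\sigma_0$ has rank one, the numerator in \eqref{eq:mvt} tends to the von Neumann entropy of $\sigma_T$, which is at most $\log n^2$. Any limit point of $t_\theta$ gives the case $\theta=0$.
\end{proof}

These two lemmas are enough for almost commuting families.

\begin{proof}[Proof of Theorem~\ref{thm:commuting}]
Fix $T>0$. Apply Lemma~\ref{lem:heat} with $\theta=0$ to the family $A^i$, and let $V_i:\C^n\to\C^n\otimes\cH_i$ be the resulting isometry, where $\cH_i$ is a copy of $\cH$. By Lemma~\ref{lem:dict} and \eqref{eq:sym},
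\[
\sum_a\|V_iA^i_a-(I\otimes L_{A^i_a})V_i\|_2^2\le\frac{\log n}T,\qquad
\sum_a\|V_iA^j_a-(A^j_a\otimes I)V_i\|_2^2\le T\delta_{ij}^2\quad(j\ne i).
\]
Put $W_0=I$ and $W_i=(V_i\otimes I)W_{i-1}$, where $V_i$ acts on the factor $\C^n$. By property 1 of Lemma~\ref{lem:dict} and induction, $\|(Y\otimes I)W_i\|_2=\|Y\|_2$ for every $Y$ defined on $\C^n$. So the bounds above remain valid after composition with $W_{i-1}$.

Move $A^j$ through $V_1,\dots,V_{j-1}$, and then through $V_j$ onto $\cH_j$. The later isometries do not act on $\cH_j$. By the triangle inequality,
\[
\Big(\sum_a\|W_rA^j_a-L_{A^j_a}^{(j)}W_r\|_2^2\Big)^{1/2}\le\sqrt T\,\delta+\sqrt{(\log n)/T},
\]
where $L^{(j)}$ acts on $\cH_j$. The infimum of the right side over $T$ is $2\sqrt\delta\,\log^{1/4}n$. The isometries into the fixed target space form a compact set, so one of them achieves this bound. Finally, $\cH_j\cong\C^n\otimes\C^n$ with $L_X=X\otimes I$, and we collect the unused factors in $J$.
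\end{proof}

We return to a fixed noise $A$ with $\lambda:=\lambda_{k+1}>0$. Let $\Pi$ be the projection of $\cH$ onto the first $k$ eigenvectors of $\cL=\cL_A$. Put
\[
\eta=\eps/40,\qquad\Lambda=\log(1+k/\eta),\qquad\cS_\eta=\{\sigma\in\cS:\Tr(\sigma\cL)\le\eta\lambda\}.
\]
The set $\cS_\eta$ is compact and convex. Since $\cL\succeq\lambda(I-\Pi)$,
\begin{equation}\label{eq:tail}
\Tr\big((I-\Pi)\sigma\big)\le\eta\qquad\text{for all }\sigma\in\cS_\eta .
\end{equation}
The next lemma removes the dependence on $n$ and treats all slow observables together.

\begin{lemma}\label{lem:minimax}
There is $\sigma\in\cS_\eta$ such that, for every Hermitian $X$ with $\|X\|\le1$,
\begin{equation}\label{eq:allX}
\|[L_X,\sigma^{1/2}]\|_F^2\le17\eta+\frac{\Lambda}{\eta\lambda}\,\cE(X).
\end{equation}
\end{lemma}
\begin{proof}
For each $X$, the matrices $\sigma\in\cS_\eta$ that satisfy \eqref{eq:allX} form a closed set. By compactness it suffices to treat finitely many observables $X_b$. The left side of \eqref{eq:allX} is continuous in $\sigma$, and it is convex by Theorem~\ref{thm:WY}. So by the minimax theorem it suffices to find, for each probability vector $(\mu_b)$, a matrix $\sigma\in\cS_\eta$ that satisfies the $\mu$-average of \eqref{eq:allX}.

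Let $\bar e=\sum_b\mu_b\cE(X_b)$. Apply Lemma~\ref{lem:heat} with
\[
B_b=\sqrt{\mu_b}\,X_b,\qquad\theta=\eta/k,\qquad T=\frac{\eta\lambda}{\bar e+\eta^2\lambda/\Lambda}.
\]
By \eqref{eq:leak}, $\Tr(\sigma\cL)\le T\bar e\le\eta\lambda$, so $\sigma\in\cS_\eta$. The $k$ largest eigenvalues of $\sigma$ add up to at least $\Tr(\Pi\sigma)$. So by \eqref{eq:tail} the other eigenvalues add up to at most $\eta$, and
\[
\sum_s\min\{p_s,\theta\}\le k\theta+\eta=2\eta .
\]
Put $N=\sigma^{1/2}+\theta^{1/2}I-(\sigma+\theta I)^{1/2}$. Since $0\le\sqrt x+\sqrt\theta-\sqrt{x+\theta}\le\min\{\sqrt x,\sqrt\theta\}$, we have $\|N\|_F^2\le2\eta$. As $\|X_b\|\le1$, this gives $\|[L_{X_b},N]\|_F^2\le8\eta$. Therefore, by \eqref{eq:inv},
\begin{align*}
\sum_b\mu_b\|[L_{X_b},\sigma^{1/2}]\|_F^2&\le2\sum_b\|[L_{B_b},(\sigma+\theta I)^{1/2}]\|_F^2+16\eta\\
&\le\frac\Lambda T+16\eta=\frac{\Lambda\bar e}{\eta\lambda}+17\eta .\qedhere
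\end{align*}
\end{proof}

It remains to shrink the register from $\cH$ to $k+1$ levels.

\begin{proof}[Proof of Theorem~\ref{thm:register}]
Take $\sigma$ from Lemma~\ref{lem:minimax}, and split $V_\sigma$ into
\[
V_1=(I\otimes\Pi)V_\sigma,\qquad V_2=(I\otimes(I-\Pi))V_\sigma .
\]
By Lemma~\ref{lem:dict} and \eqref{eq:tail}, $\|V_2\|_2^2\le\eta$. The register is $\Pi\cH\oplus\C e_0$, where $e_0$ is a new unit vector. Define
\[
Vv=V_1v+|V_2|v\otimes e_0,\qquad\widehat X=\Pi L_X\Pi\oplus\tau(X).
\]
Then $V^*V=V_1^*V_1+V_2^*V_2=I$, and $X\mapsto\widehat X$ is unital and completely positive.

For (i), Lemma~\ref{lem:abs} gives
\begin{align*}
\|VA_a-(A_a\otimes I)V\|_2^2&=\|V_1A_a-(A_a\otimes I)V_1\|_2^2+\|[A_a,|V_2|]\|_2^2\\
&\le\|V_1A_a-(A_a\otimes I)V_1\|_2^2+2\|V_2A_a-(A_a\otimes I)V_2\|_2^2\\
&\le2\|V_\sigma A_a-(A_a\otimes I)V_\sigma\|_2^2 .
\end{align*}
By Lemma~\ref{lem:dict}, the leakage is at most $4\Tr(\sigma\cL)\le4\eta\lambda\le\eps\lambda$.

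For (ii), the two components of $VX-(I\otimes\widehat X)V$ are
\[
(I\otimes\Pi)\big(V_\sigma X-(I\otimes L_X)V_\sigma\big)+(I\otimes\Pi L_X)V_2\qquad\text{and}\qquad|V_2|\,(X-\tau(X)I).
\]
Their norms are at most $\|[L_X,\sigma^{1/2}]\|_F+\sqrt\eta$ and $2\sqrt\eta$. So by \eqref{eq:allX} the error is at most
\[
2\|[L_X,\sigma^{1/2}]\|_F^2+6\eta\le\eps+\frac{80\log(1+40k/\eps)}{\eps\lambda}\,\cE(X).
\]

For (iii), property 1 of Lemma~\ref{lem:dict} gives $\|(Y\otimes I)V_1\|_2\le\|Y\|_2$. Also $\|Y|V_2|\|_2\le\|Y\|_2$, because $V_2$ is a contraction.
\end{proof}

\section{Proof of the Partitioning Theorem}
Let $\lambda=\lambda_{k+1}$, and note that $\lambda\le2$. We use the parameters
\[
\ell=\log_2\frac{16k}\eps,\quad\kappa=\frac{\eps^2\lambda}{100},\quad\beta=\frac\kappa{2\ell},\quad R=\frac{9\ell}\eps,\quad\zeta=\frac\kappa{4000R^2},\quad\gamma=\frac{\zeta\beta^2}4 .
\]
Thus $\gamma=\Omega(\eps^8\lambda^3/\ell^4)$. For subspaces $K,K'$ and a map $X:K'\to K$, put
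\[
D(X)^2=\sum_a\|(A_a|_K)X-X(A_a|_{K'})\|_F^2 .
\]
Induced families satisfy $\sum_a(A_a|_K)^2\preceq I$, so $D(X)\le2\|X\|_F$. We call two subspaces \emph{adjacent} if some map $X$ between them has $D(X)^2<2\gamma\|X\|_F^2$. We call a subspace \emph{large} if its dimension exceeds $\eps n/(8k)$. The following procedure divides $\C^n$ into orthogonal pieces and groups them into clusters.

\begin{enumerate}
\item Start with the single piece $\C^n$. While some large piece $K$ has $\lambda_2(A|_K)<\beta^2/2$, split it in two by Lemma~\ref{lem:cheeger}.
\item Discard every piece that is not large or has $\phi(K)\ge\lambda/2$.
\item While pieces remain, choose one and grow a ball around it in the adjacency graph of the remaining pieces. Stop when the total dimension of the next layer is at most $\eps/8$ times that of the ball. Remove the ball as a \emph{cluster}, and discard the next layer.
\end{enumerate}

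\begin{claim}\label{cl:pieces}
After step 1, $\sum_K\partial(K)\le\kappa n$. Steps 2 and 3 discard total dimension at most $0.27\eps n$. Pieces in different clusters are not adjacent, and two pieces in one cluster are joined inside it by a path of length at most $2R$.
\end{claim}
\begin{proof}
A split raises $\sum\partial(K)$ by at most $2\beta$ times the dimension of its smaller side. Charge this amount evenly to the dimensions on that side. Only large pieces are split, so each of the $n$ dimensions is charged at most $\ell$ times. Hence $\sum\partial(K)\le2\beta\ell n=\kappa n$.

It follows that the pieces with $\phi(K)\ge\lambda/2$ have total dimension at most $2\kappa n/\lambda\le\eps n/50$. There are at most $k$ other pieces. Indeed, for orthogonal pieces $K_i$ we have
\[
n\,\cE\Big(\sum_ix_iP_{K_i}\Big)\le2\sum_i|x_i|^2\partial(K_i),
\]
so $k+1$ of them would give $\lambda_{k+1}<\lambda$. Those that are not large therefore have total dimension at most $\eps n/8$.

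Step 3 discards at most $\eps n/8$ more, and it removes all neighbors of each cluster. A ball starts with dimension more than $\eps n/(8k)$ and grows by a factor of at least $1+\eps/8$ with each layer. So its radius is at most $R$.
\end{proof}

We now show that the pieces in one cluster are nearly copies of each other. Define
\[
\dist(K,K')^2=\min_{W\text{ unitary}}\Big(\|P_K-WP_{K'}W^*\|_F^2+\sum_a\|A_a|_K-W(A_a|_{K'})W^*\|_F^2\Big),
\]
where induced operators are extended by zero to $\C^n$. This distance satisfies the triangle inequality.

\begin{claim}\label{cl:adjacent}
Let $K,K'$ be adjacent pieces that survive step 2, with dimensions $d\ge d'$. Then $d-d'\le2\zeta d$ and $\dist(K,K')^2\le20\zeta d$.
\end{claim}
\begin{proof}
Let $X:K'\to K$ satisfy $D(X)^2<2\gamma\|X\|_F^2$. Scale $X$ so that $\Tr|X^*|=d$. By Lemma~\ref{lem:abs}, $\frac12D(|X^*|)^2\le2\gamma\|X\|_F^2$. Since $\lambda_2(A|_K)\ge\beta^2/2$,
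\[
\big\||X^*|-I\big\|_F^2\le\zeta\|X\|_F^2 .
\]
Also $\|X\|_F^2=d+\||X^*|-I\|_F^2$, so $\|X\|_F^2\le2d$. Let $u:K'\to K$ be the isometry obtained from $X$ by replacing its $d'$ singular values by $1$. Then
\[
\|X-u\|_F^2+(d-d')=\big\||X^*|-I\big\|_F^2\le2\zeta d .
\]
This gives the first assertion, and also $D(u)\le D(X)+2\|X-u\|_F\le4\sqrt{\zeta d}$.

Extend $u$ to a unitary $W$ on $\C^n$. With $Z=A|_K$ and $Z'=A|_{K'}$,
\[
Z_a-WZ'_aW^*=(Z_au-uZ'_a)u^*+Z_a(P_K-uu^*).
\]
The two terms are orthogonal, and $\|P_K-uu^*\|_F^2=d-d'$. Hence $\dist(K,K')^2\le D(u)^2+2(d-d')\le20\zeta d$.
\end{proof}

In each cluster $c$ choose a piece $K_c$ of least dimension $d_c$, and put $Z^c=A|_{K_c}$.

\begin{claim}\label{cl:copies}
Every piece $K$ in cluster $c$ has $d_c\ge(1-4R\zeta)\dim K$. There is an isometry $u_K:K_c\to K$ with
\[
\sum_a\|A_au_K-u_KZ^c_a\|_F^2\le\partial(K)+\kappa d_c .
\]
\end{claim}
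\begin{proof}
Apply Claim~\ref{cl:adjacent} along a path of length at most $2R$. This gives the bound on dimensions, and in particular all pieces in the cluster have dimension at most $2d_c$. It also shows that $\Delta=\dist(K,K_c)$ satisfies $\Delta^2\le160R^2\zeta d_c$.

Let $W$ attain the distance, and let $w$ be its restriction to $K_c$. The contraction $P_Kw$ has singular values $s_i$ with
\[
\sum_i(1-s_i)^2\le\sum_i(1-s_i^2)=\|(I-P_K)w\|_F^2\le\Delta^2 .
\]
Since $d_c\le\dim K$, we can replace these singular values by $1$. We obtain an isometry $u_K:K_c\to K$ with $\|u_K-w\|_F\le2\Delta$. Also $\sum_a\|(A_a|_K)w-wZ_a^c\|_F^2\le\Delta^2$. Hence $D(u_K)\le5\Delta$, and $D(u_K)^2\le4000R^2\zeta d_c=\kappa d_c$. Finally,
\[
\sum_a\|A_au_K-u_KZ^c_a\|_F^2=\sum_a\|(I-P_K)A_au_K\|_F^2+D(u_K)^2\le\partial(K)+\kappa d_c.\qedhere
\]
\end{proof}

These claims control the copies on average. Part (ii) of the theorem has to control every superposition of copies, so we discard a little more.

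\begin{proof}[Proof of Theorem~\ref{thm:partition}]
For a vector $x$ indexed by the pieces of cluster $c$, put $u_x=\sum_Kx_Ku_K$. Orthonormal vectors $x$ give isometries with orthogonal ranges. Define a positive semidefinite matrix $N_c$ by
\[
x^*N_cx=\frac1{d_c}\sum_a\|A_au_x-u_xZ^c_a\|_F^2 .
\]
By Claims~\ref{cl:pieces} and~\ref{cl:copies}, $\sum_cd_c\Tr N_c\le2\kappa n$. Let $x_1,\dots,x_{m_c}$ be orthonormal eigenvectors of $N_c$ for its eigenvalues that are at most $\eps\lambda/4$, and drop the cluster if there are none. Let $U$ send $v\otimes e_s\in K_c\otimes\C^{m_c}$ to $u_{x_s}v$.

The other eigenvectors account for dimension at most $8\kappa n/(\eps\lambda)=0.08\eps n$. Passing from each piece $K$ to the range of $u_K$ loses at most $4R\zeta n\le0.02\eps n$ in total. With Claim~\ref{cl:pieces}, the range of $U$ has dimension at least $(1-\eps)n$.

Put $e_a=A_aU-UZ_a$. For $Y=\bigoplus_cI\otimes y_c\in\cN$, the choice of eigenvectors gives
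\[
\sum_a\|e_aY\|_F^2\le\frac{\eps\lambda}4\sum_cd_c\|y_c\|_F^2=\frac{\eps\lambda}4\|Y\|_F^2 ,
\]
which is (ii). Since $Y$ commutes with $Z_a$, we have $[A_a,UYU^*]=e_aYU^*-UYe_a^*$. So every element of $U\cN U^*$ has Rayleigh quotient at most $\eps\lambda/2<\lambda_{k+1}$. Therefore $\sum m_c^2=\dim\cN\le k$, which completes (i).

For (iii), write $Y$ as a block matrix whose blocks map $K_{c'}$ to $K_c$. Then $\sum_a\|[Z_a,Y]\|_F^2$ is the sum of $D(X)^2$ over the blocks $X$. If $Y$ is orthogonal to $\cN$, every block with $c=c'$ is traceless, so it has $\frac12D(X)^2\ge\frac12\beta^2\|X\|_F^2\ge\gamma\|X\|_F^2$. If $c\ne c'$, the pieces $K_c$ and $K_{c'}$ are not adjacent, so again $\frac12D(X)^2\ge\gamma\|X\|_F^2$.
\end{proof}

\section{Concluding Remarks}
We have shown that one eigenvalue bound is enough to separate the bounded slow observables of a unital channel from its noise, at the cost of a small register and a logarithmic factor. The separation does not have to be present in the spectrum.

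The main question that we leave open is whether the register can be removed. The algebra $\cN$ of Theorem~\ref{thm:partition} consists of slow observables, but we do not prove that it approximately contains all sufficiently slow ones. Likewise, we do not know whether two families whose commutator is below $1/\mathrm{polylog}(n)$ are close to commuting families on the same space. Ioana's theorem shows that some dependence on $n$ is needed there.

Our errors are averages with respect to the maximally mixed state. We do not know whether Theorems~\ref{thm:register} and~\ref{thm:commuting} have analogues with logarithmic loss in operator norm, or whether Theorem~\ref{thm:register} extends to non-unital channels. Finally, we do not expect the exponents in Theorem~\ref{thm:partition}(iii) to be optimal.

\end{document}
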